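# Minimax Regret of Power Allocation over Many Unknown Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter splits its power equally over a subset of at most $M$ out of $N$ ON/OFF channels, and observes only the channels it uses. We determine how much it loses over $T$ slots by not knowing the channel statistics. First, suppose the reciprocal of the per-channel rate is concave in the number of channels used, as it is for Shannon rates at every SNR. Then regret $O(\sqrt{T(N/M+\log N)})$ against the best fixed allocation is achievable on every sequence of channel states. For $M=N$ this is the order known for complete feedback. Second, suppose the channels are independent, non-identical Gilbert-Elliott channels with transition probabilities bounded away from 0 and 1. Then regret $\tilde O(\min\{\sqrt{NT},(N/M)^{1/3}T^{2/3}\})$ against the optimal dynamic policy is achievable, with no limit on computation. When rate is proportional to power, the first bound is tight up to a constant and the second up to logarithms, whenever they are below $T$. Both are also tight in this sense for Shannon rates at any SNR when $M=N$ is large enough.

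## I. Introduction

A transmitter that adapts its power across parallel channels often learns about a channel only by sending on it. Tang, Mansourifard and Krishnamachari [1] studied this coupling for two identical Gilbert-Elliott channels with known parameters, where the power is either bet on one channel or balanced over both. They closed by asking about unknown transition probabilities, non-identical channels, and more than two channels. We treat the three together and ask whether a system with very many channels can learn to use them in a reasonable time. If one channel is used per slot, the time needed grows linearly with the number of channels. Splitting the power reveals many channels at once, but each revealed channel takes a full share of the power, whether it is promising or not.

The known-parameter problem was developed further in [2], and the equal-split model for $N$ channels comes from [3]. For unknown statistics, two benchmarks have been studied. The first is the best fixed action. Regret polynomial in $N$ was obtained for stochastic water-filling in [4] and for Markovian channel selection in [5]. For arbitrary sequences, the minimax regret of selecting one channel is $\Theta(\sqrt{NT})$ [6], [7], and sets of channels with a fixed rate per channel are covered by [8]. A learner that may observe any $M$ channels free of charge can achieve $O(\sqrt{(N/M)T\log N})$ [9], and free side observations on a graph are treated in [10]. In our problem no observation is free.

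The second benchmark is the optimal dynamic policy. For channel selection, Ortner et al. [12] obtained regret of order $\sqrt T$ with a factor that can be exponential in $N$. Wang, Huang and Lui [13] showed how to make such factors polynomial for birth-death channels, and gave a simpler policy with regret $\tilde O(NT^{2/3})$. Recent work considers regret against the myopic policy [14] and against a dynamic oracle for matchings [15]. To our knowledge, the minimax regret under power splitting was not known for either benchmark.

Our contributions are as follows.

1. For Shannon rates, and all rates satisfying a concavity condition, we achieve regret $5\sqrt{T(2+\ln N+N/M)}$ against the best fixed allocation, with no statistical assumption (Theorem 1). For $M=N$ the learning time is logarithmic in $N$. The proof uses nested allocations and a new regularizer matched to them.
2. For independent channels with transition probabilities in $[\delta,1-\delta]$, we achieve regret $\tilde O_\delta(\min\{\sqrt{NT},(N/M)^{1/3}T^{2/3}\})$ against the optimal dynamic policy (Theorem 3). The main step is a Lipschitz bound on the value function that does not depend on $N$. These policies solve the known-parameter problem as a subroutine and are not claimed to be efficient.
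3. For linear rates, we prove that these bounds, capped at $T$, are tight for all $N,M,T$: the first up to a constant, and the second up to logarithms (Theorems 2 and 4). For these rates, no policy attains both when $M=N=T$ is large.
4. For Shannon rates at any SNR $P$, we prove the corresponding lower bounds when $M=N\ge C(1+P)^2T$ (Theorem 5).

## II. Problem Formulation

### A. Channel model and assumptions

There are $N\ge2$ channels and $T\ge 2$ slots. The state of channel $i$ in slot $t$ is $G_{i,t}\in\{0,1\}$, where 1 means good, and $G_t$ is the vector of states. The states do not depend on the transmitter's actions.

In the *Gilbert-Elliott model* the channels are independent stationary Markov chains with
$$\Pr[G_{i,t+1}=1\mid G_{i,t}=x]=\lambda_{x,i}.$$
The unknown parameter $\lambda$ lies in $\Lambda=[\delta,1-\delta]^{2N}$, for a fixed $\delta\in(0,1/8]$. Correlation in time may have either sign.

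We write $c,C$ for positive absolute constants and $C_\delta$ for constants depending only on $\delta$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(NT)$.

### B. Power allocation strategies

Fix $1\le M\le N$. In slot $t$ the transmitter splits its power equally over a set $S_t$ of at most $M$ channels. It then learns $G_{i,t}$ for $i\in S_t$ only. When $k$ channels are used, each good one delivers $R_k>0$ bits. We assume that $R_k$ is nonincreasing and $kR_k$ is nondecreasing, and choose units so that $MR_M=1$. The reward is
$$\langle a_{S_t},G_t\rangle\in[0,1],\qquad a_S=R_{|S|}\mathbf 1_S .$$
For convenience we allow $S=\emptyset$, with $a_\emptyset=0$. It can be replaced by any other set, whose feedback is then discarded.

**Definition 1.** Let $h(k)=1/R_k$ and $h(0)=0$. The rates are *regular* if $h$ is concave on $\{0,\dots,M\}$.

*Linear rates* $R_k=1/k$ are regular. So are the rates of [1], where $M=2$ and $R_2<R_1<2R_2$. *Shannon rates* $R_k\propto\ln(1+P/k)$ are regular for every $P>0$, because
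$$\frac{P}{\ln(1+P/k)}=\int_0^1 (k+P)^{s}k^{1-s}\,ds$$
and each integrand is concave in $k$. Linear rates are their limit as $P\to0$.

### C. POMDP formulation and regret

A policy $\pi$ chooses $S_t$ from past observations, possibly at random. It knows $N,M,T,\delta$ and the rates. Its *weak regret* is
$$\mathcal W(\pi)=\max_{G_1,\dots,G_T}\Big\{\max_{|S|\le M}\sum_t\langle a_S,G_t\rangle-E\sum_t\langle a_{S_t},G_t\rangle\Big\}.$$
A bound on $\mathcal W$ therefore applies to every channel process, including correlated and nonstationary ones.

When $\lambda$ is known, the problem is a partially observable Markov decision process. The belief vector $p$, with $p_i$ the conditional probability that channel $i$ is good, is a sufficient statistic [16]. Put $f_i(x)=\lambda_{0,i}+(\lambda_{1,i}-\lambda_{0,i})x$. The optimal $n$-slot value satisfies $V_0=0$ and
$$V_n(p)=\max_S Q_n(p,S),\qquad Q_n(p,S)=\langle a_S,p\rangle+E\,V_{n-1}(y).\tag{1}$$
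Here $y_i=f_i(p_i)$ for $i\notin S$, and $y_i=f_i(G_i)$ for $i\in S$, with independent $G_i\sim\mathrm{Bernoulli}(p_i)$. With $\omega^\lambda$ the stationary belief, the *strong regret* is
$$\mathcal D(\pi)=\sup_{\lambda\in\Lambda}\Big\{V_T^\lambda(\omega^\lambda)-E_\lambda\sum_t\langle a_{S_t},G_t\rangle\Big\}.$$

## III. Learning the Best Fixed Allocation

Many randomized allocations have the same expected reward. We first choose one that reveals a great deal, and then design a learning rule around it.

### A. Properties of randomized allocations

Let $\mathcal K$ be the convex hull of the vectors $a_S$ with $|S|\le M$. Every $v\in\mathcal K$ has $\sum_iv_i\le1$. For $\theta\ge0$ define
$$\mu_v(\theta)=\sum_{j}\min\{v_j,\theta\}.$$
The next lemma adapts the level-set decomposition behind the Lovász extension [17] to the cap $M$.

**Lemma 1.** *For regular rates and $v\in\mathcal K$, there is a random set $S$ with $|S|\le M$ and $E\,a_S=v$ such that*
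$$q_i:=\Pr[i\in S]\ \ge\ \min\{Mv_i,\ \mu_v(v_i)\}\quad\text{for all } i.\tag{2}$$

*Proof.* Let $\psi(\theta)=\min\{M\theta,\mu_v(\theta)\}$, and let $\theta_0$ be the largest $\theta\ge0$ with $\mu_v(\theta)\ge M\theta$. Since $\mu_v$ is concave and vanishes at 0, $\psi$ equals $M\theta$ on $[0,\theta_0]$ and $\mu_v(\theta)$ afterwards.

For $\theta\ge\theta_0$ let $S(\theta)=\{i:v_i>\theta\}$. For $\theta<\theta_0$ let $S(\theta)$ be a random set of exactly $M$ channels that contains $i$ with probability $\min\{v_i,\theta_0\}/\theta_0$. These probabilities sum to $M$, so such a set exists: lay intervals of these lengths end to end, and take those hit by a uniformly shifted integer grid. In both cases $k(\theta):=|S(\theta)|$ is the right derivative of $\psi$, so it is nonincreasing and at most $M$. Moreover,
$$\int_0^1\Pr[i\in S(\theta)]\,d\theta=v_i.\tag{3}$$

We claim that $\int_0^1h(k(\theta))\,d\theta\le1$. Since $v\in\mathcal K$, we can write $v=\sum_{A\ne\emptyset}w_A\mathbf 1_A$ with $w_A\ge0$, $|A|\le M$ and $\sum_Aw_Ah(|A|)\le1$. Starting at 0, give the sets $A$ consecutive intervals of lengths $w_A$, in order of decreasing size. They fit in $[0,1]$ because $h(|A|)\ge1$. Let $l(\theta)$ be the size of the set at $\theta$, or 0 beyond the last interval.

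Channel $i$ covers a part of $[0,\theta]$ of length at most $\min\{v_i,\theta\}$, and $l\le M$. Hence
$$\int_0^\theta l\ \le\ \psi(\theta)=\int_0^\theta k,$$
with equality at $\theta=1$. For nonincreasing functions related in this way, the majorization inequality of Hardy, Littlewood and Pólya [18] gives $\int h(k)\le\int h(l)$ for every concave $h$. Interpolating our $h$ linearly, and noting that $\int h(l)\le1$, proves the claim.

Now draw $\theta$ with density $h(k(\theta))$ and use $S(\theta)$. With the remaining probability use $\emptyset$. Since $h(k)R_k=1$, (3) gives $E\,a_S=v$. Since $h(k)\ge k$,
$$q_i\ge\int_0^1k(\theta)\Pr[i\in S(\theta)]\,d\theta=\psi(v_i).\qquad\blacksquare$$

### B. Properties of the regularizer

Define
$$\Phi(v)=\int_0^1\sqrt{\mu_v(\theta)}\,\frac{d\theta}{\theta}+\frac{\sqrt N}{M}\sum_i\sqrt{v_i}.\tag{4}$$
The second term is the square-root regularizer associated with [7], and it handles the cap. The first term is the new ingredient. Without its square root it would equal, on probability vectors, one plus the Shannon entropy. The square root adds curvature in the coordinates that Lemma 1 observes rarely.

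The function $\Phi$ is continuous and concave on $\mathcal K$. Since $\mu_v(\theta)\le\min\{1,N\theta\}$,
$$0\le\Phi\le\Gamma:=2+\ln N+N/M.\tag{5}$$
By dominated convergence, $\Phi$ is differentiable at every $v$ with positive coordinates, and we may differentiate under the integral. For such $v$ put
$$B(u,v)=\Phi(v)+\langle\nabla\Phi(v),u-v\rangle-\Phi(u).$$

**Lemma 2.** *Let the rates be regular, let $v\in\mathcal K$ have positive coordinates, and draw $S$ as in Lemma 1. For $G\in\{0,1\}^N$ define the unbiased estimate*
$$\hat G_i=1-(1-G_i)\mathbf 1\{i\in S\}/q_i.\tag{6}$$
*Then, for $0<\eta\le1/2$,*
$$E\max_{u\in\mathcal K}\big\{\eta\langle u-v,\hat G\rangle-B(u,v)\big\}\le6\eta^2.$$

*Proof.* In the first term of (4), use $\sqrt{\mu_u}\le\sqrt{\mu_v}+(\mu_u-\mu_v)/(2\sqrt{\mu_v})$. Let $I_i$ be the interval between $u_i$ and $v_i$. The tangent to $x\mapsto\min\{x,\theta\}$ at $v_i$ exceeds this function at $u_i$ by $|u_i-\theta|\mathbf 1\{\theta\in I_i\}$. With Taylor's formula for the second term of (4), we get $B(u,v)\ge\sum_iB_i$, where
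$$B_i=\int_{I_i}|u_i-\theta|\left(\frac1{2\theta\sqrt{\mu_v(\theta)}}+\frac{\sqrt N}{4M\theta^{3/2}}\right)d\theta .$$
We bound $Z_i=\eta(u_i-v_i)\hat G_i-B_i$ in two cases.

If $u_i\ge v_i$, then $\hat G_i\le1$ and $\mu_v\le1$ give
$$Z_i\le\eta(u_i-v_i)-\tfrac12\Big(u_i\ln\frac{u_i}{v_i}-u_i+v_i\Big)\le\frac{v_i}2(e^{2\eta}-1-2\eta)\le2\eta^2v_i.\tag{7}$$

If $u_i<v_i$, write $d=v_i-u_i$ and $\mu_i=\mu_v(v_i)$. Then
$$B_i\ge d^2\max\Big\{\frac1{4v_i\sqrt{\mu_i}},\ \frac{\sqrt N}{8Mv_i^{3/2}}\Big\}.$$
Using $-\hat G_i\le\mathbf 1\{i\in S\}/q_i$ and maximizing over $d$,
$$Z_i\le\frac{\eta^2\mathbf 1\{i\in S\}}{q_i^2}\min\Big\{v_i\sqrt{\mu_i},\ \frac{2Mv_i^{3/2}}{\sqrt N}\Big\}.\tag{8}$$
By (2), the right side of (8) has expectation at most $\eta^2\big(v_i/\sqrt{\mu_i}+2\sqrt{v_i/N}\big)$.

Neither (7) nor (8) depends on $u$, so it remains to sum them. Order the coordinates increasingly and let $s_i=v_1+\dots+v_i$. Then $\mu_i\ge s_i$, so
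$$\sum_i\frac{v_i}{\sqrt{\mu_i}}\le\sum_i2(\sqrt{s_i}-\sqrt{s_{i-1}})\le2.$$
Also $\sum_i2\sqrt{v_i/N}\le2$ and $\sum_i2v_i\le2$. ∎

### C. The policy and its regret

We use the standard follow-the-regularized-leader scheme [19]. Let $L_t=\sum_{s\le t}\hat G_s$. In slot $t$ compute
$$v_t=\arg\max_{v\in\mathcal K}\{\eta\langle v,L_{t-1}\rangle+\Phi(v)\},\tag{9}$$
draw $S_t$ from $v_t$ by Lemma 1, and form $\hat G_t$ by (6). Problem (9) is a concave program, and linear optimization over $\mathcal K$ needs only a sort.

**Theorem 1.** *For regular rates, this policy with $\eta=\sqrt{\Gamma/(6T)}$ satisfies*
$$\mathcal W(\pi)\le5\sqrt{T\,(2+\ln N+N/M)}.$$

*Proof.* If $\eta>1/2$ the bound exceeds $T$, so assume $\eta\le1/2$. The set $\mathcal K$ contains a positive vector and the square root has infinite slope at 0. Hence $v_t$ has positive coordinates.

Let $H_t=\max_{v\in\mathcal K}\{\eta\langle v,L_t\rangle+\Phi(v)\}$. First-order optimality of $v_t$ gives
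$$\eta\langle u,L_{t-1}\rangle+\Phi(u)\le H_{t-1}-B(u,v_t)\quad\text{for all }u\in\mathcal K.$$
Add $\eta\langle u,\hat G_t\rangle$, maximize over $u$, and apply Lemma 2 conditionally on the past. This gives
$$EH_t\le EH_{t-1}+\eta E\langle v_t,G_t\rangle+6\eta^2 .$$
By Lemma 1, $E\langle v_t,G_t\rangle$ is the expected reward of slot $t$. By (5), $H_0\le\Gamma$ and $EH_T\ge\eta\sum_t\langle a_S,G_t\rangle$ for every $S$. The regret is thus at most $\Gamma/\eta+6\eta T=2\sqrt{6\Gamma T}$. ∎

The converse combines two standard change-of-measure arguments; see [6], [9], [19]. From now on $U_j$ denotes the number of slots in which channel $j$ is used.

**Theorem 2.** *For linear rates, every policy satisfies*
$$\min\{\mathcal W(\pi),\mathcal D(\pi)\}\ge c\min\big\{T,\sqrt{T(N/M+\ln N)}\big\}.$$
*The bound $\mathcal W(\pi)\ge c\min\{T,\sqrt{T\ln N}\}$ holds even if all states are revealed after each slot.*

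*Proof.* In instance 0 all states are independent fair bits. In instance $j$, channel $j$ is instead good with probability $1/2+\epsilon$, where $\epsilon\le1/4$. Choose a uniform slot, and then a uniform channel $J$ among those used in it ($J=0$ if there is none). In instance $j$ the policy loses at least $\epsilon T(1-P_j[J=j])$ against always using $j$.

The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_j)\le4\epsilon^2E_0U_j,\qquad \mathrm{KL}(P_j\|P_0)\le4\epsilon^2T.$$
The average over $j$ of $P_0[J=j]$ is at most $1/N$. Suppose the average of $P_j[J=j]$ is at least $3/4$. Data processing and convexity, with $\mathrm{kl}$ the binary relative entropy, then give
$$\tfrac18\le\mathrm{kl}\big(\tfrac1N,\tfrac34\big)\le\frac{4\epsilon^2MT}N,\qquad\frac{\ln N}8\le\mathrm{kl}\big(\tfrac34,\tfrac1N\big)\le4\epsilon^2T.\tag{10}$$
One of these fails for $\epsilon=\min\{1/4,\sqrt{\max\{N/M,\ln N\}/(36T)}\}$. So the loss is at least $\epsilon T/4$ in some instance. The second part of (10) remains valid under complete feedback, which proves the last statement. ∎

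**Remark.** Regularity cannot be dropped from Theorem 1. Let $M=N>T$ and $R_k=1/\max\{k,2\}$, and use the instances above with channel 1 always good. In instance 0, a slot using two or more of the other channels loses at least $1/12$ against $\{1,2\}$. Hence some $j\ge2$ has $E_0U_j\le u:=1+12\mathcal W(\pi)$. By Pinsker's inequality, the loss against $\{1,j\}$ in instance $j$ is at least $\frac\epsilon2(T-u-\epsilon T\sqrt{2u})$. Taking $\epsilon=1/(4\sqrt u)$ gives $\mathcal W(\pi)=\Omega(T^{2/3})$.

## IV. Learning the Optimal Policy

We now turn to the Gilbert-Elliott model, where the benchmark exploits channel memory. Regularity is not needed in this section.

### A. Properties of the value function

Changing all $N$ beliefs slightly can change the joint law of the channels almost completely. The next lemma shows that the value still changes little.

**Lemma 3.** *Let $\lambda\in\Lambda$. For all $n$, $S$ and $p,p'\in[\delta,1-\delta]^N$,*
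$$|Q_n(p,S)-Q_n(p',S)|\le\|p-p'\|_\infty/\delta^2.\tag{11}$$
*Moreover, there is a number $g(\lambda)\in[0,1]$ such that*
$$|V_n(p)-n\,g(\lambda)|\le1/\delta\quad\text{for all }n\text{ and }p\in[0,1]^N.\tag{12}$$

*Proof.* The value of a fixed deterministic policy is affine in each $p_i$ separately. So $V_n$, a maximum of such functions, is convex in each coordinate. We show by induction on $n$ that, for $p,r\in[0,1]^N$ and $\gamma\in[0,1]$,
$$Q_n\big((1-\gamma)p+\gamma r,\,S\big)\ge Q_n(p,S)-\gamma/\delta.\tag{13}$$
This implies the same inequality for $V_n$, which is trivial for $n=0$.

Independently over $i$, let $Y_i\sim\mathrm{Bernoulli}(p_i)$. Let $X_i$ equal $Y_i$ with probability $1-\gamma$, and otherwise be an independent $\mathrm{Bernoulli}(r_i)$ variable. Let $y$ and $y'$ be the next beliefs in (1), starting from $p$ with states $Y$ and from $(1-\gamma)p+\gamma r$ with states $X$, respectively. For used and unused channels alike,
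$$E[y_i'\mid Y]=(1-\gamma)y_i+\gamma f_i(r_i).$$
Since $f_i(r_i)\in[\delta,1-\delta]$, we can write $f_i(r_i)=\delta y_i+(1-\delta)r_i'$ with $r'_i\in[0,1]$. Thus
$$E[y'\mid Y]=(1-\gamma')y+\gamma'r',\qquad\gamma'=\gamma(1-\delta).$$
The coordinates of $y'$ are independent given $Y$. Jensen's inequality, applied one coordinate at a time, and the induction hypothesis give
$$E[V_{n-1}(y')\mid Y]\ge V_{n-1}(y)-\gamma'/\delta.$$
The immediate reward falls by at most $\gamma$, and $\gamma+\gamma'/\delta=\gamma/\delta$. This proves (13).

For (11) with $p\neq p'$, take $\gamma=\min\{1,\|p-p'\|_\infty/\delta\}$ and $r=p+(p'-p)/\gamma$, and then exchange $p$ and $p'$.

Taking $\gamma=1$ shows that $\max V_n-\min V_n\le1/\delta$. By (1), $\max V_n$ is subadditive in $n$ and $\min V_n$ is superadditive. By Fekete's lemma they have a common growth rate $g$, with $\min V_n\le ng\le\max V_n$. This proves (12). ∎

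Given a model $\tilde\lambda\in\Lambda$, let $\tilde p_t$ be the belief computed from the actual observations as if $\tilde\lambda$ were true. To *follow* $\tilde\lambda$ in slot $t$ is to use a set maximizing $\tilde Q_{T-t+1}(\tilde p_t,\cdot)$, where tildes refer to the model. With $p_t$ the true belief, put
$$e_t=\max_{i\in S_t}|p_{i,t}-\tilde p_{i,t}|,$$
or $e_t=0$ if $S_t$ is empty.

**Lemma 4.** *Divide slots $t_0,\dots,T$ into at most $J$ episodes, and follow one model in each. The starting times and models may depend on past observations. If $\tilde\lambda_t$ is the model of slot $t$, then the expected reward in these slots is at least*
$$E\sum_{t=t_0}^T\big(g(\tilde\lambda_t)-e_t/\delta^2\big)-2J/\delta.$$

*Proof.* Let $p^*$ agree with $p_t$ on $S_t$ and with $\tilde p_t$ elsewhere. Conditionally on the past, and with all tildes referring to $\tilde\lambda_t$, (11) gives
$$E\big[\langle a_{S_t},G_t\rangle+\tilde V_{T-t}(\tilde p_{t+1})\big]=\tilde Q_{T-t+1}(p^*,S_t)\ge\tilde V_{T-t+1}(\tilde p_t)-e_t/\delta^2.$$
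Sum over $t$. Within an episode of length $l$ the values telescope, and by (12) the resulting difference is at least $l\,g(\tilde\lambda)-2/\delta$. ∎

### B. Upper bound

**Theorem 3.** *In the Gilbert-Elliott model, for all rates as in Section II-B, some policy satisfies*
$$\mathcal D(\pi)\le C_\delta\min\Big\{\sqrt{NT}\,\ln^2T,\ \Big(\frac{N\ln(NT)}M\Big)^{1/3}T^{2/3}\Big\}.$$

*Proof.* We give one policy for each term and use the better one.

*a) Optimism.* As in [12], we group observations by last state and age. Assume $N\le T$, since otherwise the first bound is trivial. Let $L=\lceil(\ln T)/(2\delta)\rceil$ and $\ell=\ln(2NLT)$.

An observation of channel $i$ has *class* $o=(i,x,d)$ if its previous observation was $x$ and $d$ is the elapsed time, truncated at $L$. A first observation has class $(i,0,L)$. There are $2NL$ classes. Let $p^\lambda(o)$ be the $d$-th iterate of $f_i$ at $x$. The $L$-th iterate of $f_i$ has a range of length at most $(1-2\delta)^L\le1/T$. Hence the belief before any observation of class $o$ is within $1/T$ of $p^\lambda(o)$.

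At the start of an episode, let $n_o$ and $\bar G_o$ be the number and mean of the past observations of class $o$. Call $\lambda'\in\Lambda$ *plausible* if
$$|p^{\lambda'}(o)-\bar G_o|\le2\sqrt{\ell/n_o}\quad\text{whenever }n_o\ge1.$$
Follow a plausible model whose $g$ is within $1/T$ of the supremum, or any model if none is plausible. End the episode when some class count reaches $\max\{1,2n_o\}$. There are at most $J=1+2NL(1+\log_2T)$ episodes.

Apply the Azuma-Hoeffding inequality with a union bound over classes and sample sizes. With probability at least $1-4NLTe^{-2\ell}\ge1-1/T$, the true $\lambda$ is always plausible. On this event $g(\tilde\lambda_t)\ge g(\lambda)-1/T$. Also, the belief error at the $j$-th observation of class $o$ is at most
$$6\sqrt{\ell/\max\{1,n_o\}}\le\sqrt{72\ell/j}.$$
Bounding the maximum in $e_t^2$ by a sum,
$$\sum_te_t\le\Big(T\sum_te_t^2\Big)^{1/2}\le12\sqrt{NTL\ell(1+\ln T)}.$$
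The complementary event contributes at most $1+\delta^{-2}$ to the regret. Since $J\le C_\delta\sqrt{NT}\ln^2T$, Lemma 4 and (12) give the first bound.

*b) Training.* Now let $\ell=\ln(2NT)$. Assume $N\ell/M\le T$, since otherwise the second bound is trivial. Set
$$m=\big\lceil(8/\delta)(MT/N)^{2/3}\ell^{1/3}\big\rceil\ge8\ell/\delta.$$
Divide the channels into $\lceil N/M\rceil$ groups of size at most $M$, and use each group for $m+1$ consecutive slots. If this exhausts the horizon, the bound already holds. Otherwise let $\tilde\lambda$ be the empirical transition frequencies, clipped to $[\delta,1-\delta]$, and follow $\tilde\lambda$ to the end.

For each channel and state, the number of observed transitions from that state stochastically dominates $\mathrm{Binomial}(m,\delta)$. By the Chernoff and Hoeffding bounds, with probability at least $1-2/T$ all these numbers are at least $\delta m/2$ and
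$$\|\tilde\lambda-\lambda\|_\infty\le\epsilon:=\sqrt{2\ell/(\delta m)}.$$
Since $|\tilde f_i(x)-f_i(y)|\le\epsilon+(1-2\delta)|x-y|$, the beliefs of the two models then differ by at most $\epsilon/(2\delta)$ after any history.

Apply Lemma 4 with $\tilde\lambda$ as the truth and $\lambda$ as the model, and let the horizon grow. This gives $g(\tilde\lambda)\ge g(\lambda)-\epsilon/(2\delta^3)$. A second application, to the actual policy, bounds its regret by
$$(m+1)\lceil N/M\rceil+T\epsilon/\delta^3+C_\delta,$$
which is the second bound. ∎

### C. Lower bound

In Section III the transmitter could widen its allocations without losing expected reward. With memory this fails. A channel can be worth using just after it is found good, yet costly to include at all other times. The resulting bound has two regimes, as also happens for feedback graphs [11].

**Theorem 4.** *For linear rates and any policy, let $\rho=\min\{\mathcal W(\pi),\mathcal D(\pi)\}$. Then*
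$$\mathcal D(\pi)^2\Big(1+\frac{T+M\rho}N\Big)\ge\frac{c\,T^2}{\ln^4T}.\tag{14}$$
*In particular,*
$$\mathcal D(\pi)\ge\frac c{\ln^2T}\min\big\{T,\ \sqrt{NT},\ (N/M)^{1/3}T^{2/3}\big\}.\tag{15}$$
*These bounds hold even if the channels are known to satisfy $\lambda_{0,i}\le\lambda_{1,i}$.*

*Proof.* Inequality (15) follows from (14) by using $\rho\le\mathcal D(\pi)$ and considering the largest of the three terms on the left. For $M=1$, (14) follows from Theorem 2. So let $M\ge2$.

*a) The instances.* Put
$$K=\lceil15M/16\rceil-1,\qquad\tau=\frac1{8K+12},\qquad b=\frac34-\tau,$$
so that $b-\frac12=2(K+1)\tau$. There are $K$ *steady* channels with $\lambda_0=\lambda_1=b$. The other channels, at least $N/16$ in number, are *candidates*.

In instance 0 every candidate has $(\lambda_0,\lambda_1)=(\frac14,\frac34)$. In instance $j$, candidate $j$ instead has $(\frac14+\epsilon,\frac34+\epsilon)$, where $\epsilon\le1/8$. Equivalently, at each transition a candidate keeps its state with probability $1/2$, and is otherwise redrawn from its stationary law. That law has mean $\frac12$, or $\frac12+2\epsilon$ for the modified candidate.

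For the analysis we enlarge the history. Initially all candidates are *cold*. A used candidate is *hot* in the next slot if it is found good, and cold otherwise. If a hot candidate is not used, the history records whether it was redrawn at the start of that slot. It becomes cold if it was, and stays hot if it was not. Unused cold candidates stay cold.

Given this history the channels are independent. In instance 0, hot candidates have belief $3/4$ and cold ones have belief at most $1/2$. For the same history, the belief of $j$ in instance $j$ differs by at most $2\epsilon$, and all other beliefs are unchanged.

*b) Observations are costly in instance 0.* Suppose $m$ candidates are hot and the policy uses a set $S$ containing $z$ cold candidates. The expected reward is at most
$$b+\tau\mathbf 1\{m\ge1\}-\tau\chi,\qquad\chi=2(K+1)z/|S|,$$
with $\chi=0$ if $z=0$. We always have $\chi\ge15z/8$, because $|S|\le M$. If $(m,z)=(0,1)$, then $|S|\le K+1$, so $\chi\ge2$.

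Define $\phi(m)=2\tau(m+\mathbf 1\{m\ge1\})$. The next number $m'$ of hot candidates satisfies
$$E\phi(m')\le2\tau\big(\tfrac34m+\tfrac12z+1-4^{-m}2^{-z}\big).$$
Therefore $\Delta:=E[\text{reward}+\phi(m')]-b-\phi(m)$ satisfies
$$\frac\Delta\tau\le\Big[2-2\cdot4^{-m}-\frac m2-\mathbf 1\{m\ge1\}\Big]+\Big[z+2\cdot4^{-m}(1-2^{-z})-\chi\Big].$$
The first bracket is 0 for $m\le1$, and at most $-(m-1)/8$ for $m\ge2$. The second is at most 0 if $z=0$ or $(m,z)=(0,1)$. In all other cases $2\cdot4^{-m}(1-2^{-z})\le3z/4$, so it is at most $-z/8$. Hence
$$\Delta\le-\frac\tau8\max\{m+z-2,\,0\}.\tag{16}$$

At most $m+z$ candidates are used in the slot. The policy earns at least $bT-\rho$ in instance 0, since a fixed steady channel earns $bT$. Summing (16) and using $1/\tau\le10M$ gives $\sum_jE_0U_j\le2T+80M\rho$, where the sum is over candidates. So some candidate $j$ has
$$E_0U_j\le A:=1+1280(T+M\rho)/N.$$

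*c) The policy gains little in instance $j$.* Each observation of $j$ contributes at most $(2\epsilon)^2/(\frac78\cdot\frac18)\le50\epsilon^2$ to $\mathrm{KL}(P_0\|P_j)$, and nothing else contributes. By Pinsker's inequality,
$$E_jU_j\le E_0U_j+5\epsilon T\sqrt{E_0U_j}.\tag{17}$$
Passing to instance $j$ changes $\Delta$ only when $j$ is used, and then by at most $2\epsilon(1+4\tau)\le3\epsilon$. By (16), the expected total reward in instance $j$ is at most
$$bT+3\epsilon\big(A+5\epsilon T\sqrt A\big).\tag{18}$$

*d) An informed transmitter gains more.* Let $L=\lceil\log_2(1/\epsilon)\rceil$ and repeat the following cycle. Use the steady channels for $L$ slots, after which the belief of $j$ is at least $1/2$. Then use them together with $j$ for one slot. If $j$ is good, bet on it until it is found bad.

Relative to $b$ per slot, the probing slot loses at most $2\tau$ in expectation. With probability at least $1/2$ it is followed by a betting period. That period has mean length between 4 and 8, and gains $\tau+\epsilon$ per slot. So a cycle gains at least $2\epsilon$ in expectation and has mean length at most $L+9$.

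Put $\ell=\log_2T+10$. If $\epsilon\ge1/T$, the renewal-reward theorem gives $g\ge b+2\epsilon/\ell$. By (12) with $\delta=1/8$, the optimal value in instance $j$ is then at least
$$bT+2\epsilon T/\ell-8.\tag{19}$$

*e) Choice of $\epsilon$.* Take $\epsilon=1/(30\ell\sqrt A)$. If $A\le T/(6\ell)$, then (18) and (19) give
$$\mathcal D(\pi)+8\ge\frac{\epsilon T}\ell=\frac T{30\ell^2\sqrt A}.$$
This inequality is trivial when $\epsilon<1/T$. If instead $A>T/(6\ell)$, its right side is at most $\sqrt T$. Theorem 2 gives $\mathcal D(\pi)\ge c\sqrt T$, which covers this case and absorbs the additive 8. Thus $\mathcal D(\pi)\ge cT/(\ell^2\sqrt A)$ in all cases, which is (14). ∎

For linear rates, the two regimes meet at $T=NM^2$. Beyond that horizon, splitting improves the worst-case strong regret by at most logarithmic factors.

Inequality (14) also shows that the two benchmarks conflict. If $M=N=T$, every policy with weak regret $\tilde O(\sqrt T)$ has strong regret $\tilde\Omega(T^{3/4})$, although $\tilde O(T^{2/3})$ is achievable.

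## V. Shannon Rates at a Fixed SNR

Linear rates describe vanishing SNR. With enough channels, the same separation between the benchmarks occurs at every SNR.

**Theorem 5.** *There are absolute constants $c,C$ such that, for Shannon rates with any $P>0$ and $M=N\ge C(1+P)^2T$, every policy satisfies*
$$\mathcal W(\pi)\ge c\min\{T,\sqrt{T\ln N}\},\qquad\mathcal D(\pi)\ge c\,T^{2/3}.$$
*The first bound holds even under complete feedback.*

*Proof.* Let $F(k)=kR_k=\zeta(P/k)/\zeta(P/N)$, where $\zeta(y)=\ln(1+y)/y$. We use
$$1-\frac y2\le\zeta(y)\le1-\frac y{2+2y}.\tag{20}$$
In particular, $1-P/(2k)\le F(k)\le1$.

*a) Weak regret.* Form $\lfloor\sqrt N\rfloor$ groups of $\lfloor\sqrt N\rfloor$ channels. Give all channels in a group the same state, and make the leftover channels bad. Apply the complete-feedback argument of Theorem 2 to the groups, with $J$ the group of the sampled channel.

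The policy earns no more than it would with linear rates. Using one whole group throughout earns at most $PT/\sqrt N\le\sqrt{T/C}$ less than with linear rates. For large $C$ this proves the first bound.

*b) Instances for strong regret.* Let $\epsilon=\kappa T^{-1/3}$, where $\kappa\le1/24$ is a small absolute constant, and let $s=\lceil P/\epsilon\rceil$. For large $C$ we have $K:=\lfloor N/2\rfloor\ge72s/\epsilon$.

Take $K$ steady channels with $\lambda_0=\lambda_1=3/4$. Each of the other $n=N-K$ channels is a candidate, and is independently *special* with probability $8s/n\le1/2$. Special candidates have parameters $(\frac14+\epsilon,\frac34+\epsilon)$, and the others have $(\frac14,\frac34)$. Expectations below include this random choice.

*c) The informed transmitter.* In odd slots it uses the steady and special channels. In even slots it uses the special channels just found good if there are at least $2s$ of them, and the steady channels otherwise.

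The number found good is binomial with mean at least $4s$, so the first case has probability at least $1/2$. In that case the expected reward is at least $(1-\epsilon/4)(3/4+\epsilon)\ge3/4+3\epsilon/4$. Slots that use steady channels fall short of $3/4$ by at most $(P+8s)/K\le\epsilon/8$ per pair of slots, in expectation. The expected total reward is therefore at least $3T/4+\epsilon T/24$.

*d) An uninformed policy.* Call a candidate cold unless it was found good in the preceding slot. A cold candidate has belief at most $5/8+3\epsilon/2\le11/16$. Suppose $k\ge1$ channels are used, of which $\sigma$ are special and $z$ are cold. Given the instance and the history, the expected reward is at most
$$F(k)\Big(\frac34+\frac{\epsilon\sigma}k-\frac z{16k}\Big)\le\frac34+\min\Big\{\epsilon-\frac z{16N},\ \frac{16\epsilon\sigma}s\Big\}.\tag{21}$$
Only the second term of the minimum needs checking, and only for $k<s/16$. In that case $P/k\ge8\epsilon$ and $P/N\le\epsilon$. So (20) gives $F(k)\le1-2\epsilon$, and the reward is at most $3/4$.

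We may assume that the policy earns at least $3T/4$, since otherwise we are done. By (21), it then makes at most $16N\epsilon T$ cold observations in expectation. Every other observation of a candidate follows one that found it good, which has conditional probability at most $7/8$. Hence $\sum_jEU_j\le128N\epsilon T$ over the candidates. The numbers $u_j=E[U_j\mid j\text{ not special}]$ therefore have average at most $512\epsilon T$.

As in (17), $E[U_j\mid j\text{ special}]\le u_j+5\epsilon T\sqrt{u_j}$. By (21) and Jensen's inequality, the policy exceeds $3T/4$ by at most
$$\frac{16\epsilon}s\cdot\frac{8s}n\sum_j\big(u_j+5\epsilon T\sqrt{u_j}\big)\le128\,\epsilon T\big(512\kappa+5\sqrt{512\kappa^3}\big).$$
For small $\kappa$ this is at most $\epsilon T/48$. So some instance has regret at least $\epsilon T/48$. ∎

## VI. Conclusion

Under regular rates and unrestricted splitting, the best fixed allocation can be learned with regret $O(\sqrt{T\log N})$, although only used channels are observed. For Gilbert-Elliott channels with transition probabilities bounded away from 0 and 1, the optimal dynamic policy can also be learned with logarithmic dependence on $N$. For linear or Shannon rates and enough channels, however, the exponent of $T$ must then rise from $1/2$ to $2/3$.

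We have not determined the exact logarithmic factors in the strong regret, or its behavior as $\delta\to0$. Whether Theorem 3 can be attained in polynomial time is also left open here.

## References

[1] J. Tang, P. Mansourifard and B. Krishnamachari, "Power allocation over two identical Gilbert-Elliott channels," arXiv:1203.6630, 2012.

[2] W. Jiang, J. Tang and B. Krishnamachari, "Optimal power allocation policy over two identical Gilbert-Elliott channels," arXiv:1210.3609, 2012.

[3] J. Li, J. Tang and B. Krishnamachari, "Optimal power allocation over multiple identical Gilbert-Elliott channels," arXiv:1303.6771, 2013.

[4] Y. Gai and B. Krishnamachari, "Online learning algorithms for stochastic water-filling," *Information Theory and Applications Workshop*, 2012.

[5] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, 2012.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

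[7] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[8] J.-Y. Audibert, S. Bubeck and G. Lugosi, "Minimax policies for combinatorial prediction games," *COLT*, 2011.

[9] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," *ICML*, 2014.

[10] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir, "Nonstochastic multi-armed bandits with graph-structured feedback," *SIAM J. Comput.*, 2017.

[11] T. Kocák and A. Carpentier, "Online learning with feedback graphs: The true shape of regret," arXiv:2306.02971, 2023.

[12] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," *Theoret. Comput. Sci.*, 2014.

[13] S. Wang, L. Huang and J. C. S. Lui, "Restless-UCB, an efficient and low-complexity algorithm for online restless bandits," *NeurIPS*, 2020.

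[14] O. Barak, T. Gafni, S. Ginzach and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

[15] "Learning restless matchings: Dynamic-oracle regret and efficient approximation," arXiv:2612.47885.

[16] R. Smallwood and E. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Oper. Res.*, 1973.

[17] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[18] G. H. Hardy, J. E. Littlewood and G. Pólya, "Some simple inequalities satisfied by convex functions," *Messenger Math.*, 1929.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
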